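# A Dimension-Free Theorem of the Alternative for Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system which requires the joint value of ν quadratic functions, defined on a real vector space of any dimension, to lie in a convex set. The system is proved to be impossible iff, after ν − 1 rounds, each fixing at most ν√(2ν) suitable linear functionals, the convex hull of the image of every resulting affine subspace misses that set. The functionals of a round may depend on the values fixed before. No concavity, boundedness, or regularity is assumed. For a quadratic program in ℝⁿ with m constraints, whose Lagrangian is strictly convex for some nonnegative multiplier, m − 1 rounds close the duality gap. For systems confined to a ball, approximate solvability is decided by a number of convex tests which does not depend on the dimension. Finally, a number of rounds proportional to ν is necessary, if the number of functionals is to be independent of the dimension.

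**Key Words.** Theorems of the alternative, image of a system, quadratic functions, S-lemma, optimality conditions, duality, semidefinite relaxation, branching.

## 1. Setting for an Alternative on Flats

Let $X$ be a real vector space, of finite or infinite dimension, and let $\mathcal H\subseteq\mathbb R^\nu$ be a nonempty convex set. Let $F:X\to\mathbb R^\nu$ be quadratic, that is,

$$F(x)=F(0)+Dx+\beta(x,x),$$

with $D$ linear and $\beta$ symmetric and bilinear. Its derivative is $F'(x)z=Dz+2\beta(x,z)$. Our subject is the system

$$F(x)\in\mathcal H,\qquad x\in X.\tag{1}$$

Giannessi (Ref. 1) studies such systems by separating $\mathcal H$ from the image $F(X)$. He shows that linear separation functions suffice under a generalized concavity assumption, and he asks which conditions on $F$ and $X$ make separation equivalent to impossibility. A quadratic image need not be convex, so one linear function may fail. We shall see that linear functions still suffice, if the multipliers are allowed to depend on a few linear functionals of $x$. How many are needed is governed by the dimension $\nu$ of the image space alone.

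A *flat* is a nonempty affine subspace of $X$. A *measure* is always a probability measure with finitely many atoms. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

**Definition 1.1.** A *relaxed solution* of (1) on a flat $A$ is a measure $\mu$ on $A$ with $\int F\,d\mu\in\mathcal H$. The flat is *separated* iff it carries no relaxed solution, that is, iff

$$\mathcal H\cap\operatorname{conv}F(A)=\varnothing .$$

On a separated flat there is $\lambda\ne0$ with $\langle\lambda,F(x)\rangle\le\langle\lambda,h\rangle$ for all $x\in A$ and $h\in\mathcal H$. The converse holds when $\mathcal H$ is open. Since $\int F\,d\mu$ depends only on the mean and covariance of $\mu$, the search for a relaxed solution in $\mathbb R^n$ is the usual semidefinite relaxation.

**Definition 1.2.** A *scheme of depth $d$ and width $r$* is a sequence $\mathcal P_0=\{X\},\mathcal P_1,\dots,\mathcal P_d$ of partitions of $X$ into flats, where $\mathcal P_{k+1}$ is obtained by dividing each $A\in\mathcal P_k$ into the level sets of a linear map $\Pi_A:X\to\mathbb R^r$. The members of $\mathcal P_d$ are the *terminal flats*.

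Thus a terminal flat is specified by $dr$ real numbers. Set

$$r(\nu)=\nu\lfloor\sqrt{2\nu}\rfloor .$$

**Theorem 1.1.** Let $F:X\to\mathbb R^\nu$ be quadratic and $\mathcal H$ convex.

(i) System (1) is impossible iff there is a scheme of depth $\nu-1$ and width $r(\nu)$ whose terminal flats are all separated.

(ii) Let $\nu\ge2$. The system $F(x)>0$, $x\in X$, is impossible iff there is a scheme of depth $\nu-2$ and width $r(\nu)$ such that each terminal flat $A$ admits $\lambda_A\ge0$, $\lambda_A\ne0$, with

$$\langle\lambda_A,F(x)\rangle\le0,\qquad\forall x\in A.$$

The scheme is explicit. On a flat which is not yet separated, one takes any relaxed solution with few atoms and fixes the linearizations of $F$ at those atoms.

At $\nu=2$, part (ii) requires no subdivision. It is then the classical alternative for two quadratic inequalities, which comes from the theorem of Dines and yields the S-lemma (Refs. 2, 3). From $\nu=3$ on, a single multiplier suffices only under further hypotheses; see Refs. 4 and 5 for three forms, and Ref. 6 for spectral conditions. Agrachev and Lerario (Ref. 7) treat any number of forms in finite dimension by a spectral sequence, built from the inertia of their linear combinations. Blekherman and Dunbar (Ref. 8) derive from it criteria of impossibility for three forms. These criteria are topological and spectral.

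Fixing variables until the problem becomes convex is also a familiar device (Ref. 9), but the number of variables then depends on the inertia of the data and may equal $\dim X$. To our knowledge, no bound depending on $\nu$ alone was known for the number of functionals which make linear separation exact.

Theorem 1.1 is proved in Sections 2 and 3. Sections 4 and 5 contain its consequences for duality and branching. Section 6 shows that the depth has the right order.

## 2. Staircase Forms

Let $I=I_0\cup\dots\cup I_d$ be a partition of a finite set into nonempty blocks, and let $e_i$, $i\in I$, be the unit vectors of $\mathbb R^I$. For $t\in\mathbb R^I$, set

$$\alpha_k(t)=\sum_{i\in I_k}t_i,\qquad \tau_k(t)=\alpha_k(t)+\dots+\alpha_d(t),$$

and introduce the nested flats

$$T_k=\{t:\ \tau_0(t)=1;\ t_i=0\text{ for }i\in I_0\cup\dots\cup I_{k-1}\},\qquad k=0,\dots,d.$$

**Definition 2.1.** A scalar or vector quadratic form $q(t)=\sum q_{ij}t_it_j$, with $q_{ij}=q_{ji}$, is a *staircase form* iff, for each $k$ and each $i\in I_k$, the coefficient $q_{ij}$ is the same for all $j\in I_{k+1}\cup\dots\cup I_d$.

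Linear combinations of staircase forms are staircase forms. Examples are the forms $\tau_k^2$ and the forms which involve the variables of only one block. If $q$ is a staircase form, $k<d$, and $i\in I_k$, then $q'(e_i)$ vanishes on the directions of $T_{k+1}$. The next lemma draws a topological consequence from this.

**Lemma 2.1.** Let $q$ be a real quadratic function on a finite-dimensional flat $A$, and let $A'\subseteq A$ be a flat with direction space $L$. Suppose that $a\in A$ satisfies $q(a)>0$ and $q'(a)L=\{0\}$. Then every compact subset $K$ of $\{x\in A':q(x)>0\}$ can be contracted to a point within $\{x\in A:q(x)>0\}$.

**Proof.** Let $Q$ be the quadratic part of $q$. Split $L=L_+\oplus L_-$ orthogonally with respect to $Q$, so that $Q$ is positive definite on $L_+$ and nonpositive on $L_-$. Choose $b\in A'$ with $q'(b)L_+=\{0\}$. Then

$$q(b+u+w)=Q(u)+q(b+w),\qquad u\in L_+,\ w\in L_-,$$

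and $q(b+w)$ is concave in $w$.

Suppose first that $q(b+w_0)>0$ for some $w_0\in L_-$. Move $w$ along a segment to $w_0$, keeping $u$ fixed. The function is positive at both ends, hence all along by concavity. Then shrink $u$ to $0$.

Otherwise, $Q(u)\ge q(b+u+w)$, so $Q(u)$ has a positive lower bound on $K$. We make three moves. First, stretch $u$ to $Ru$, where $R\ge1$; this does not decrease $q$. Second, move $b+w$ along a segment to $a$. For $c$ on this segment,

$$q(c+Ru)=q(c)+Rq'(c)u+R^2Q(u),$$

which is positive for large $R$, uniformly over $K$. Third, shrink $Ru$ to $0$. For $0\le\theta\le R$, the hypothesis on $a$ gives

$$q(a+\theta u)=q(a)+\theta^2Q(u)>0.$$

The composite homotopy ends at $a$. □

Denote by $\mathbb P$ the projective space of $\mathbb R^I$, and by $[t]$ the class of $t\neq0$.

**Theorem 2.1.** Let $\Lambda$ be homeomorphic to a closed ball of dimension $d+1$. Let $q_\lambda$, $\lambda\in\Lambda$, be real staircase forms which depend continuously on $\lambda$ and satisfy

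$$\max_{i\in I_k}q_\lambda(e_i)>0,\qquad\forall\lambda\in\Lambda,\quad k=0,\dots,d.\tag{2}$$

Then, for every continuous $\omega:\mathbb P\to\Lambda$, there is $t\ne0$ with $q_{\omega([t])}(t)>0$.

**Proof.** We may take $\Lambda$ to be a simplex in $\mathbb R^{d+1}$. For $R\ge1$, consider the compact sets

$$M_k(\lambda;R)=\{t\in T_k:\ |t|\le R,\ q_\lambda(t)\ge1/R\}.$$

By uniform continuity, for each $R$ there is $\delta>0$ such that

$$|\lambda-\lambda'|\le\delta\ \Rightarrow\ M_k(\lambda;R)\subseteq M_k(\lambda';2R).\tag{3}$$

*Step 1: Uniform contractions.* Given $k<d$ and $R$, there is $R'$ such that $M_{k+1}(\lambda;R)$ contracts within $M_k(\lambda;R')$ for every $\lambda$. To see this, fix $\lambda_0$. By (2) and Lemma 2.1, with $a$ a suitable $e_i$, $i\in I_k$, the set $M_{k+1}(\lambda_0;2R)$ contracts within some $M_k(\lambda_0;R'')$. By (3), the same homotopy contracts $M_{k+1}(\lambda;R)$ within $M_k(\lambda;2R'')$ for all $\lambda$ near $\lambda_0$. Compactness of $\Lambda$ gives $R'$.

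By (2), we can choose $R_d$ so that all the sets $M_d(\lambda;R_d)$ are nonempty. Then choose $R_{d-1},\dots,R_0$ so that $M_{k+1}(\lambda;2R_{k+1})$ always contracts within $M_k(\lambda;R_k)$.

*Step 2: A selection on the $d$-skeleton.* Triangulate $\Lambda$ so finely that (3) applies, for $R=R_0,\dots,R_d$, to any two points of one simplex. Pick a point $\lambda_\Delta$ in each simplex $\Delta$. We construct a continuous map $\sigma$ on the $d$-skeleton with

$$\sigma(\Delta)\subseteq M_{d-j}(\lambda_\Delta;R_{d-j}),\qquad j=\dim\Delta\le d.$$

At the vertices, this is possible by the choice of $R_d$. Let $j\ge1$, and suppose that $\sigma$ is defined on the $(j-1)$-skeleton. By (3), $\sigma(\partial\Delta)$ lies in $M_{d-j+1}(\lambda_\Delta;2R_{d-j+1})$. The contraction of Step 1 then extends $\sigma$ over $\Delta$. One more use of (3) gives, for each simplex $\Delta$ of dimension $d+1$,

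$$q_{\lambda'}(\sigma(\lambda))>0,\qquad\forall\lambda\in\partial\Delta,\ \forall\lambda'\in\Delta.\tag{4}$$

*Step 3: A parity argument.* Suppose that the conclusion fails. Then

$$q_\lambda(t)>0\ \Rightarrow\ \omega([t])\ne\lambda.\tag{5}$$

Hence $\xi(\lambda)=\lambda-\omega([\sigma(\lambda)])$ maps the $d$-skeleton into $\mathbb R^{d+1}\setminus\{0\}$. We use reduced homology with coefficients in $\mathbb Z_2$.

Let $o$ be interior to $\Lambda$. Moving $\omega([\sigma(\lambda)])$ along a segment to $o$ deforms $\xi|_{\partial\Lambda}$, without zeros, into $\lambda\mapsto\lambda-o$. Therefore $\xi_*[\partial\Lambda]\ne0$.

Now let $\Delta$ have dimension $d+1$. By (4) and (5), moving the first term of $\xi$ along a segment to $\lambda_\Delta$ deforms $\xi|_{\partial\Delta}$, without zeros, into $\lambda\mapsto\lambda_\Delta-\omega([\sigma(\lambda)])$. With $C=\{t:q_{\lambda_\Delta}(t)>0\}$, the latter map factors as

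$$\partial\Delta\longrightarrow C\longrightarrow\{[t]:t\in C\}\longrightarrow\mathbb R^{d+1}\setminus\{0\}.$$

The cone $C$ deformation retracts, compatibly with $t\mapsto-t$, onto the unit sphere of the positive eigenspace of $q_{\lambda_\Delta}$. So the middle arrow is, up to homotopy equivalence, the double covering of a real projective space by a sphere. This covering induces zero in reduced homology modulo 2, also when the sphere consists of two points. Thus $\xi_*[\partial\Delta]=0$.

Modulo 2, the cycle $\partial\Lambda$ is the sum of the cycles $\partial\Delta$. This is a contradiction. □

The study of the cones $\{q_\lambda>0\}$ as the multiplier varies comes from the work of Agrachev (see Ref. 7). Step 2 is the standard construction of selections from nested aspherical families (see Ref. 10). The particular feature here is Lemma 2.1, which supplies the contractions with no assumption on inertia.

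## 3. Chains of Relaxed Solutions

Consider the polar form of $F$,

$$B(x,y)=F(0)+\tfrac12(Dx+Dy)+\beta(x,y).$$

It satisfies

$$B(x,y)-B(x,y')=\tfrac12F'(x)(y-y'),\tag{6a}$$

$$F\Big(\sum_i t_ix_i\Big)=\sum_{i,j}t_it_jB(x_i,x_j),\qquad\text{if }\sum_it_i=1.\tag{6b}$$

**Definition 3.1.** Let $\eta\ge0$. The measures $\mu_0,\dots,\mu_d$, with supports $S_0,\dots,S_d$, form an *$\eta$-chain* iff, for each $k<d$,

$$|F'(x)(y-y')|\le\eta,\qquad\forall x\in S_k,\quad\forall y,y'\in S_{k+1}\cup\dots\cup S_d.$$

The next theorem turns a long enough chain of relaxed solutions into a true solution.

**Theorem 3.1.** Let $F:X\to\mathbb R^\nu$ be quadratic, let $\mu_0,\dots,\mu_d$ be an $\eta$-chain, and set

$$h_k=\int F\,d\mu_k,\qquad P=\operatorname{conv}\{h_0,\dots,h_d\}.$$

(i) If $d=\nu-1$, there is $x\in X$ with $\operatorname{dist}(F(x),P)\le5\nu^2\eta$. In particular, $F(X)$ meets $P$ when $\eta=0$.

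(ii) If $d=\nu-2\ge0$, $\eta=0$, and $h_k>0$ for all $k$, there is $x\in X$ with $F(x)>0$.

In both cases, $x$ can be found in the affine hull of the supports.

**Proof.** By Carathéodory's theorem, we may reduce each support to at most $\nu+1$ points without changing $h_k$. Index the atoms $x_i$ of $\mu_k$, and their weights $p_i>0$, by $i\in I_k$, the sets $I_k$ being disjoint.

Fix $j_*\in I_d$. If $i$ and $j$ lie in the same block, set $G_{ij}=B(x_i,x_j)$. If $i$ lies in an earlier block than $j$, set $G_{ij}=G_{ji}=B(x_i,x_{j_*})$. This defines a staircase form $G$ with $G(e_i)=F(x_i)$. Writing $x(t)=\sum t_ix_i$, we obtain from (6)

$$|F(x(t))-G(t)|\le\frac\eta2\Big(\sum_i|t_i|\Big)^2,\qquad\forall t\in T_0.\tag{7}$$

To keep $t$ bounded, we use the auxiliary form

$$\gamma(t)=\sum_{k=0}^d\big[\tau_k(t)^2+\chi_k(t)^2\big],\qquad \chi_k(t)=\Big(\sum_{i\in I_k}\frac{(t_i-p_i\alpha_k(t))^2}{p_i}\Big)^{1/2}.$$

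It is a staircase form. By the Cauchy–Schwarz inequality, $\sum_{i\in I_k}|t_i|\le|\alpha_k|+\chi_k$. Also $\sum_k|\alpha_k|\le2\sum_k|\tau_k|$. Hence

$$\Big(\sum_i|t_i|\Big)^2\le5(d+1)\gamma(t),\tag{8}$$

so $\gamma$ is positive definite. For $i\in I_k$ we have $\gamma(e_i)=k+1/p_i$, and therefore

$$\sum_{i\in I_k}p_iG(e_i)=h_k,\qquad\sum_{i\in I_k}p_i\gamma(e_i)=k+\operatorname{card}I_k\le2\nu.\tag{9}$$

(i) Given $\varepsilon>0$, we claim that some $t\in T_0$ satisfies

$$\operatorname{dist}(G(t),P)\le\varepsilon,\qquad\gamma(t)\le2\nu+\varepsilon.\tag{10}$$

For $(\lambda,\theta)\in\mathbb R^\nu\times\mathbb R_+$, consider the staircase form

$$q_{\lambda,\theta}=\langle\lambda,G\rangle-\theta\gamma+\Big[\varepsilon|\lambda|-\min_{h\in P}\langle\lambda,h\rangle+\theta(2\nu+\varepsilon)\Big]\tau_0^2.$$

Let $\Lambda$ be the hemisphere $|\lambda|^2+\theta^2=1$, $\theta\ge0$, which is a ball of dimension $\nu=d+1$. By (9),

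$$\sum_{i\in I_k}p_i\,q_{\lambda,\theta}(e_i)\ge\varepsilon(|\lambda|+\theta),$$

so (2) holds on $\Lambda$.

Suppose that (10) has no solution. Then, for each $t\ne0$, some $q_{\lambda,\theta}(t)$ is negative. Indeed, if $\gamma(t)>(2\nu+\varepsilon)\tau_0(t)^2$, take $(\lambda,\theta)=(0,1)$. Otherwise $\tau_0(t)\neq0$, and we may scale $t$ into $T_0$. Then $\operatorname{dist}(G(t),P)>\varepsilon$. Take $\theta=0$, and let $\lambda$ be the unit vector pointing from $G(t)$ to its nearest point in $P$.

Each such choice remains valid in a neighborhood of $[t]$. Moreover, $q_{\lambda,\theta}(t)$ is convex and positively homogeneous in $(\lambda,\theta)$. A partition of unity on $\mathbb P$ therefore gives a continuous choice of $(\lambda,\theta)$ with $q_{\lambda,\theta}(t)<0$. This choice never vanishes, and after normalization it contradicts Theorem 2.1. The claim follows.

Letting $\varepsilon\to0$ and using (8), we obtain $t\in T_0$ with $G(t)\in P$ and $(\sum|t_i|)^2\le10\nu^2$. Now (7) gives (i).

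(ii) Let $\Lambda$ be the unit simplex of $\mathbb R^\nu$, whose dimension is $d+1$. Set $q_\lambda=\langle\lambda,G\rangle-\varepsilon\gamma$. By (9), condition (2) holds for small $\varepsilon>0$. If $G(t)>0$ had no solution, then for each $t\ne0$ some vertex $\lambda$ of $\Lambda$ would give $q_\lambda(t)<0$. A partition of unity would again contradict Theorem 2.

So $G(t)>0$ for some $t$. After a small perturbation and a scaling, $t\in T_0$. By (7), $F(x(t))=G(t)>0$. □

Theorem 3.1 resembles the colorful Carathéodory theorem of Bárány (Ref. 11), in which several representations of a point as a convex combination are also merged into one.

The width of the scheme will come from the theorem of Barvinok and Pataki (Refs. 12, 13): if $N$ linear equations in a real symmetric matrix have a positive semidefinite solution, then they have one whose rank $s$ satisfies $s(s+1)/2\le N$. We use it in the following form.

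**Lemma 3.1.** Let $F:X\to\mathbb R^\nu$ be quadratic, and let $\mu$ be a measure on a flat $A$. There are $s\le\sqrt{2\nu}$ points $y_1,\dots,y_s\in A$ such that

$$\frac1s\sum_{a=1}^sF(y_a)=\int F\,d\mu .$$

**Proof.** Let $x_i$ and $p_i$ be the atoms and weights of $\mu$. The matrix $Y=\operatorname{diag}(p_i)$ solves the $\nu+1$ equations

$$\sum_{i,j}Y_{ij}=1,\qquad\sum_{i,j}Y_{ij}B(x_i,x_j)=\int F\,d\mu .$$

Hence there is a solution $CC^T$, where $C$ has $s$ columns and $s(s+1)\le2\nu+2$. This gives $s^2\le2\nu$. By the first equation, the column sums of $C$ form a unit vector. Multiplying $C$ on the right by an orthogonal matrix, we can make them all equal to $1/\sqrt s$. By (6b), the points $y_a=\sqrt s\sum_iC_{ia}x_i$ have the required property. □

**Proof of Theorem 1.1.** In both parts, sufficiency holds because the terminal flats cover $X$.

For necessity, construct a scheme as follows. If $A$ is separated, take $\Pi_A=0$. Otherwise, use Lemma 3.1 to choose a relaxed solution $\mu_A$ with atoms $y_1,\dots,y_s$, where $s\le\sqrt{2\nu}$, and take

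$$\Pi_Az=(F'(y_1)z,\dots,F'(y_s)z).\tag{11}$$

This map has at most $r(\nu)$ components.

Suppose that a terminal flat $A_d$ carries a relaxed solution $\mu_d$. Let $A_0\supseteq\dots\supseteq A_d$ be the flats of the scheme which lead to it. None of them is separated. Put $\mu_k=\mu_{A_k}$ for $k<d$. The supports of $\mu_{k+1},\dots,\mu_d$ lie in $A_{k+1}$, on which $\Pi_{A_k}$ is constant. So these measures form a $0$-chain, and $P\subseteq\mathcal H$ by convexity.

At $d=\nu-1$, Theorem 3.1(i) gives a solution of (1). This proves (i). If $\mathcal H$ is the open orthant and $d=\nu-2$, Theorem 3.1(ii) gives a solution. So, when $F(x)>0$ is impossible, each terminal flat $A$ is separated. A hyperplane between $\operatorname{conv}F(A)$ and the open orthant yields $\lambda_A$. □

## 4. Extremum Problems: Optimality and Duality

Let $\varphi:X\to\mathbb R$ and $g:X\to\mathbb R^m$ be quadratic, with $m\geq1$, and consider the problem

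$$\min\varphi(x),\qquad\text{s.t. }g(x)\ge0,\quad x\in X.\tag{12}$$

**Corollary 4.1.** A feasible point $\bar x$ is a global minimum point of (12) iff there is a scheme of depth $m$ and width $r(m+1)$ in which no terminal flat carries a measure with

$$\int\varphi\,d\mu<\varphi(\bar x),\qquad\int g\,d\mu\ge0.$$

In that case, each terminal flat $A$ admits $(\theta_A,\lambda_A)\ge0$, not zero, such that

$$\theta_A[\varphi(\bar x)-\varphi(x)]+\langle\lambda_A,g(x)\rangle\le0,\qquad\forall x\in A.\tag{13}$$

Moreover, $\theta_A>0$ if $g(x)>0$ for some $x\in A$.

**Proof.** Apply Theorem 1.1(i) to $F=(\varphi(\bar x)-\varphi,g)$ and $\mathcal H=\{(u,v):u>0,\ v\ge0\}$. Separating $\operatorname{conv}F(A)$ from the cone $\mathcal H$ gives (13). If $\theta_A=0$, then (13) fails at any point where $g>0$. □

The scheme of Corollary 4.1 uses the optimal value. Under a standard assumption, one can do without it and save a round. For a flat $A$, introduce the Lagrangian dual value

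$$\Phi(A)=\sup_{\lambda\ge0}\ \inf_{x\in A}\,[\varphi(x)-\langle\lambda,g(x)\rangle].$$

**Theorem 4.1.** Let $X=\mathbb R^n$, and suppose that $\varphi-\langle\hat\lambda,g\rangle$ has a positive definite Hessian for some $\hat\lambda\ge0$. Then, for every flat $A$,

$$\Phi(A)=\min\Big\{\int\varphi\,d\mu:\ \mu\text{ a measure on }A,\ \int g\,d\mu\ge0\Big\},\tag{14}$$

where $\min\varnothing=+\infty$. Construct a scheme of depth $m-1$ by rule (11), with $F=(\varphi,g)$, using any minimizer of (14) with at most $\sqrt{2m+2}$ atoms. Take $\Pi_A=0$ when $\Phi(A)=+\infty$. Then

$$\min\{\varphi(x):g(x)\ge0\}=\min_{A\in\mathcal P_{m-1}}\Phi(A).\tag{15}$$

**Proof.** Let $\psi(v)$ be the infimum of $\int\varphi\,d\mu$ over the measures on $A$ with $\int g\,d\mu\ge v$. The integrals depend only on the mean and covariance of $\mu$. Every mean in $A$ occurs together with every positive semidefinite covariance on the direction space of $A$.

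By the hypothesis on $\hat\lambda$, an upper bound on $\int\varphi\,d\mu$ and a lower bound on $\int g\,d\mu$ confine the mean and covariance to a compact set. Hence the convex function $\psi$ is proper and lower semicontinuous, and its finite values are attained. Therefore $\psi(0)=\psi^{**}(0)=\Phi(A)$, which is (14). Lemma 3.1 provides minimizers with few atoms.

Let $A$ be a terminal flat with $\Phi(A)<+\infty$, and let $A_0\supseteq\dots\supseteq A_{m-1}=A$ be the flats which lead to it. The minimizers chosen on $A_0,\dots,A_{m-2}$, followed by any minimizer on $A$, form a $0$-chain. Moreover, $\Phi(A_k)\le\Phi(A)$. For $\varepsilon>0$, apply Theorem 3.1(ii) to the $m+1$ functions

$$\Phi(A)+\varepsilon-\varphi,\qquad g_1+\varepsilon,\ \dots,\ g_m+\varepsilon .$$

We obtain a point $x_\varepsilon$ at which all of them are positive. By the hypothesis on $\hat\lambda$, these points stay bounded as $\varepsilon\to0$. A limit point is feasible and has $\varphi\le\Phi(A)$. So the left side of (15) does not exceed any terminal value.

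Conversely, if (12) is feasible, the same hypothesis gives a minimum point $\bar x$. The terminal flat which contains it has $\Phi(A)\le\varphi(\bar x)$. □

In the terminology of Ref. 1, $\Phi(A)$ is the value of a weak dual problem on $A$. The right side of (15) plays the role of a strong dual problem with zero gap: every term is an upper bound for (12), and the least one is exact. It has at most $(m-1)r(m+1)$ real unknowns, whatever $n$ is. Each of its terms is obtained from at most $m$ semidefinite programs.

At $m=1$, (15) is the known strong duality for one quadratic constraint (Ref. 3). At $m=2$, which includes the two-trust-region problem, a gap can occur (Ref. 14). Theorem 4.1 closes it with a single linear map of rank at most six.

## 5. Finite Branching

The partitions used so far are infinite. The estimate in Theorem 3.1(i) allows us to fix the functionals only approximately, and so to work with finitely many cases.

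Let $X$ be a real Hilbert space, and suppose that

$$F_1(x)=|x|^2,\qquad\mathcal H\subseteq\{h:h_1\le1\},\qquad|F'(x)z|\le L(1+|x|)|z|,\quad\forall x,z\in X.\tag{16}$$

Given $\varepsilon>0$, set $\delta=\varepsilon/(15\nu^3)$. We construct a tree whose nodes carry nonnegative quadratic functions $E$. The root has depth $0$ and $E=0$. A node of depth $k$ *passes* iff some measure on $X$ satisfies

$$\int F\,d\mu\in\mathcal H,\qquad\int E\,d\mu\le k\delta^2.\tag{17}$$

At a passing node, apply Lemma 3.1 to $(F,E)$, and so take $\mu$ uniform on $s\le2\sqrt\nu$ points $y_a$. Let $\Pi$ be the corresponding map (11). Since $\sum|y_a|^2\le s$, its norm is at most $2L\sqrt s$.

If $k<\nu-1$, choose a $\delta$-net of the ball of radius $2L\sqrt s$ in $\mathbb R^{\nu s}$, with at most $(1+4L\sqrt s/\delta)^{\nu s}$ points. For each point $c$ of the net, create a child carrying the function $E(x)+|\Pi x-c|^2$. Nodes which do not pass have no children.

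**Theorem 5.1.** Let $F$ be quadratic and $\mathcal H$ convex, and assume (16). The tree has at most

$$\nu\,(1+85L\nu^4/\varepsilon)^{2\nu^{5/2}}$$

nodes. If no node of depth $\nu-1$ passes, then (1) is impossible. If one passes, then there is $x\in X$ with $\operatorname{dist}(F(x),\mathcal H)\le\varepsilon$.

**Proof.** We have $4L\sqrt s/\delta\le85L\nu^4/\varepsilon$ and $\nu s\le2\nu^{3/2}$. Since the tree has at most $\nu$ levels, the bound follows.

Let $x$ solve (1), so that $|x|\le1$. Descend from the root, always choosing a child with $|\Pi x-c|\le\delta$. The unit mass at $x$ satisfies (17) at each node visited. Hence a node of depth $\nu-1$ passes.

Conversely, suppose that such a node passes. Let $\mu_0,\dots,\mu_{\nu-1}$ be the measures along its branch, and let $\Pi_k,c_k$ be the maps and net points used. If $l>k$ and $y$ is an atom of $\mu_l$, then (17) and the uniformity of $\mu_l$ give

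$$|\Pi_ky-c_k|^2\le2\sqrt\nu\;l\,\delta^2\le2\nu^2\delta^2.$$

So the measures form a $3\nu\delta$-chain. Theorem 3.1(i) gives $x$ with $\operatorname{dist}(F(x),\mathcal H)\le15\nu^3\delta=\varepsilon$. □

When $X=\mathbb R^n$ and $\mathcal H$ is a polyhedron, (17) is a semidefinite feasibility problem. Theorem 5.1 counts these problems, each supposed to be solved exactly.

For fixed $\nu$, algebraic methods decide such systems in time polynomial in $n$, with an exponent which grows with $\nu$ (Refs. 15–17). Their dependence on the accuracy is better than ours. Here, on the other hand, $n$ affects only the size of each convex test. Branching on directions read from a semidefinite solution has been used computationally by Anstreicher (Ref. 18).

## 6. Necessity of Linear Depth

One may hope to choose all the functionals at once, or in a few rounds. The next theorem excludes this, even if many more functionals are allowed.

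**Theorem 6.1.** There is an absolute constant $C$ with the following property. For all integers $d,r\ge1$, there is an impossible quadratic system (1), with

$$\nu=10d+11,\qquad X=\mathbb R^n,\qquad n\le(Cdr)^{3^d},$$

and with $\mathcal H$ a product of compact intervals, such that every scheme of depth $d$ and width $r$ has a terminal flat which is not separated.

**Proof.** *The system.* For unit vectors $a,b\in\mathbb R^4$, put $\rho(a,b)=(1-\langle a,b\rangle^2)^{1/2}$. This is a metric on the three-dimensional space of lines. By a volume argument, there is an absolute $c\in(0,1]$ such that, for each $\delta\in(0,1]$, one can find $\lceil c\delta^{-3}\rceil$ lines at mutual distances at least $\delta$.

Set $K=1000dr/c$ and $\varepsilon_{d+1}=1/20$. For $k=d,\dots,1$, define

$$\delta_k=\varepsilon_{k+1}/K,\qquad\varepsilon_k=\delta_k^2\varepsilon_{k+1}/153,\qquad N_k=\lceil c\delta_k^{-3}\rceil .$$

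The numbers $\varepsilon_k$ increase with $k$, and

$$dr/N_k\le\delta_k^2\varepsilon_{k+1}/1000\le\varepsilon_k/6.\tag{18}$$

Choose unit vectors $a^k_j$, $j=1,\dots,N_k$, at mutual distances at least $\delta_k$.

The unknown is $x=(x^0,\dots,x^d)$. The level $x^k$ consists of $N_k$ vectors $x^k_j\in\mathbb R^4$, where $N_0=1$. Introduce the symmetric matrices of order four

$$U_k=\sum_jx^k_j(x^k_j)^T\quad(k\ge0),\qquad W_k=\sum_j|x^k_j|^2a^k_j(a^k_j)^T\quad(k\ge1).$$

Let $\|\cdot\|$ denote the largest modulus of an entry. The system is

$$\operatorname{tr}U_0=1,\qquad\|U_{k-1}-W_k\|\le\varepsilon_k\quad(k=1,\dots,d),\qquad\|U_d-\tfrac14\mathrm{Id}\|\le\varepsilon_{d+1}.\tag{19}$$

It involves $10d+11$ quadratic functions. From $1/\delta_d=20K$ and $13/\delta_{k-1}\le(13/\delta_k)^3$, we get $N_k\le(260K)^{3^d}$. Hence $n\le(520K)^{3^d}$.

*The system is impossible.* Let $\|\cdot\|_*$ be the trace norm, so that $\|\cdot\|_*\le16\|\cdot\|$. Assume (19). We show by induction that $U_k$ is within $\varepsilon_{k+1}$, in trace norm, of some $aa^T$ with $|a|=1$. At $k=0$, the distance is zero.

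If the claim holds at $k-1$, then $\|W_k-aa^T\|_*\le\zeta$, where $\zeta=17\varepsilon_k$. Pairing with $\mathrm{Id}$ and with $\mathrm{Id}-aa^T$ gives

$$\Big|\sum_j|x^k_j|^2-1\Big|\le\zeta,\qquad\sum_j|x^k_j|^2\rho(a^k_j,a)^2\le\zeta.$$

Choose $j_0$ to minimize $\rho(a^k_j,a)$. All other indices have $\rho(a^k_j,a)\ge\delta_k/2$, so

$$\sum_{j\ne j_0}|x^k_j|^2\le4\zeta/\delta_k^2,\qquad\big||x^k_{j_0}|^2-1\big|\le\zeta+4\zeta/\delta_k^2.$$

Thus $U_k$ is within $9\zeta/\delta_k^2=\varepsilon_{k+1}$ of a matrix of the required kind. At $k=d$, the last condition of (19) now gives

$$3/2=\|aa^T-\tfrac14\mathrm{Id}\|_*\le17\varepsilon_{d+1}<1,$$

which is false.

*A block which is nearly free.* Let $1\le k\le d$, and let $L$ be a subspace of codimension at most $dr$ in the space of the variable $x^k$. Let $R$ be the orthogonal projector onto $L^\perp$. Some diagonal block $R_{jj}$ of order four has trace at most $\kappa=dr/N_k$. Put $b_k=a^k_j$.

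For a unit vector $v\in\mathbb R^4$, place $v$ in block $j$ and zeros elsewhere, and let $z_k(v)$ be the projection of this vector onto $L$. Block $j$ of $z_k(v)$ is $v-R_{jj}v$; it has norm at most $1$ and is within $\kappa$ of $v$. The other blocks have total squared norm at most $\langle v,R_{jj}v\rangle\le\kappa$. By (18), at $x^k=z_k(v)$ we have

$$\|U_k-vv^T\|\le3\kappa\le\varepsilon_k/2,\qquad\|W_k-b_kb_k^T\|\le3\kappa\le\varepsilon_k/2.\tag{20}$$

*A terminal flat which is not separated.* Let a scheme of depth $d$ and width $r$ be given. Starting from $A_0=X$, we choose flats $A_k\in\mathcal P_k$ and levels $x^0,\dots,x^{d-1}$ so that

$$(x^0,\dots,x^{k-1},0,\dots,0)\in A_k.$$

Suppose that $A_k$ is known, with $k<d$. All the flats into which it is divided have the same direction space, of codimension at most $dr$. Let $L_{k+1}$ consist of the vectors of this direction space which are supported on level $k+1$. The preceding paragraph, applied to $L_{k+1}$, gives $b_{k+1}$ and the map $z_{k+1}$.

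Now set $x^0=b_1$ if $k=0$, and $x^k=z_k(b_{k+1})$ if $k\geq1$. In the latter case, $x^k\in L_k$. So in both cases the point $(x^0,\dots,x^k,0,\dots,0)$ lies in $A_k$. Let $A_{k+1}$ be the member of $\mathcal P_{k+1}$ which contains it.

Finally, let $v_1,\dots,v_4$ be an orthonormal basis of $\mathbb R^4$. The four points $(x^0,\dots,x^{d-1},z_d(v_i))$ lie in $A_d$. By (20), each satisfies all the conditions of (19) except the last. The average of their matrices $U_d$ satisfies the last one, since $\sum_i v_iv_i^T=\mathrm{Id}$. The uniform measure on these points is therefore a relaxed solution on $A_d$. □

## 7. Concluding Remarks

Consider the least depth for which some width, depending only on $\nu$, separates every impossible quadratic system with $\nu$ functions and convex $\mathcal H$. For $\nu\ge21$, Theorems 1.1 and 6.1 place it between $\lfloor(\nu-1)/10\rfloor$ and $\nu-1$. We do not know whether the total number of functionals, which is of order $\nu^{5/2}$ here, can be reduced to order $\nu$.

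The restriction on the degree of $F$ cannot simply be removed. On $\mathbb R^n$, take

$$F(x)=(|x|^2,|x|^4),\qquad\mathcal H=\{(1,2)\}.$$

The system is impossible. Yet every linear subspace of positive dimension carries a relaxed solution, with equal masses at $0$ and at a point of norm $\sqrt2$. So $n$ linear functionals are needed in degree four. The case of degree three remains open.
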